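\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\off}{\mathcal{O}}
\newcommand{\lin}{\text{\normalfont\scshape lin}}
\newcommand{\cube}{\text{\normalfont\scshape cube}}
\newcommand{\rootc}{\text{\normalfont\scshape root}}
\newcommand{\red}{\text{\normalfont\scshape red}}
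\newcommand{\iid}{\text{\normalfont\scshape iid}}
\newcommand{\nml}{\text{\normalfont\scshape nml}}
\newcommand{\gain}{\mathsf{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Faster than the Shtarkov Bound:\\
Minimax Excess Risk for Large Classes via a Fourth-Root Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Excess risk can be bounded by a minimax individual-sequence log-loss regret, and that regret by Rademacher complexity. For a H\"older ball of smoothness $s$ in dimension $d$, with $p=d/s>2$, this route gives the rate $n^{-1/p}$, which no estimator confined to the ball can improve. We show that it is not the minimax rate, and we find the rate that is. For squared and logistic loss, with no assumption on the distribution, the minimax excess risk is of order $n^{-2/(2+p)}$ for $p\le3$ and $n^{-2/(2p-1)}$ for $p\ge3$, without logarithmic factors. For density estimation under log-loss the threshold is $p=4$ and the second rate is $n^{-1/(p-1)}$. Hence well-specified data, arbitrary i.i.d.\ data and individual sequences can have three different polynomial regrets. The upper bounds replace Dudley's integral by the $4/3$ power of an integral of fourth roots of dimensions. The lower bound for regression applies to arbitrary classes. It shows that the saving over Rademacher bounds attained for $p\ge3$ is the largest possible. We also determine how the rate improves with unlabeled data.
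\end{abstract}

\section{Introduction}

This paper answers four questions about learning a large class that need not contain the truth:
\begin{enumerate}[label=(\Alph*)]
\item Under log-loss, are arbitrary i.i.d.\ data as hard as individual sequences, or as easy as well-specified data? For H\"older densities they can be neither.
\item What is the distribution-free minimax excess risk of a H\"older ball in regression? We find it, up to constants, for every smoothness and dimension.
\item By how much can any estimator, for any class, beat a Rademacher bound? At accuracy $\epsilon$ it can shrink the sample size by a factor of order $\sqrt\epsilon$ and no further.
\item What are unlabeled data worth? They can improve the rate polynomially, and we give the trade-off.
\end{enumerate}

Our starting point is the chain of bounds of \citet{GM19}. Its first link bounds excess risk by the logarithm of a Shtarkov integral, that is, by the regret of the normalized maximum likelihood (NML) code on individual sequences. Its second link bounds that regret by Rademacher complexity and entropy. For convex classes with entropy of order $\delta^{-p}$ and exp-concave losses, the chain gives the optimal rate $n^{-2/(2+p)}$ when $p<2$ (their $\rho$ is our $p/2$). When $p>2$ it gives $n^{-1/p}$. We ask whether the complexity of individual sequences still sets the speed of learning in that range. Table~\ref{tab:rates} shows that it does not.

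\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
Setting & Threshold & Rate above it & \\
\midrule
Well-specified model & none & & classical\\
Density estimation, arbitrary $P$ & $p=4$ & $n^{-1/(p-1)}$ & Theorem~\ref{thm:density}\\
Regression, known marginal & $p=4$ & $n^{-1/(p-1)}$ & Theorem~\ref{thm:rates}\\
Regression, arbitrary $P$ & $p=3$ & $n^{-2/(2p-1)}$ & Theorem~\ref{thm:rates}\\
In-model estimators; NML regret$/n$ & $p=2$ & $n^{-1/p}$ & Propositions~\ref{prop:proper}, \ref{prop:nml}\\
\bottomrule
\end{tabular}
\caption{\label{tab:rates}Minimax rates for a H\"older ball with $p=d/s$. Below the threshold every rate is $n^{-2/(2+p)}$. The three middle rows are established here.}
\end{table}

\paragraph{Problem A: I.I.D.\ Data and Individual Sequences}
\citet{FP21} studied the minimax log-loss regret against arbitrary i.i.d.\ sources. They asked whether it is closer to the well-specified redundancy or to the NML regret, and their results pointed to the former. For H\"older densities we show that it has the order of the redundancy for all $p<4$, well past the point $p=2$ where the NML regret departs. For $p>4$ it is polynomially far from both. For Lipschitz log-densities in dimension five, the three quantities have orders $n^{5/7}$, $n^{3/4}$ and $n^{4/5}$.

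\paragraph{Problem B: The Minimax Rate in Regression}
For squared loss and $p>2$, \citet{RST17} proved the upper bound $n^{-1/p}$ under an entropy condition, and constructed a class with the lower bound $n^{-1/(p-1)}$. For H\"older balls, we show that neither is the distribution-free rate. For example, one can compete with all Lipschitz functions on $[0,1]^d$, $d\ge3$, at rate $n^{-2/(2d-1)}$ and no faster. In dimension three this is the well-specified rate $n^{-2/5}$. The class is convex and the loss is strongly convex, yet the rate can only be reached by predicting outside the class.

\paragraph{Problem C: A Converse for Arbitrary Classes}
Suppose that the offset Rademacher complexity of a class is still at least $\epsilon$ at sample size $N$. We show that no estimator has worst-case excess risk below $\epsilon/32$ with $c\sqrt\epsilon\,N$ observations (Corollary~\ref{cor:converse}). H\"older balls with $p\ge3$ meet this limit: the two sample sizes are of order $\epsilon^{-p}$ and $\epsilon^{-p+1/2}$.

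\paragraph{Problem D: Unlabeled Data}
With $m$ covariates, $n$ of them labeled, the rate for $p>2$, $p\ne4$, is the largest of
\[
n^{-2/(2+p)},\qquad (nm)^{-1/(2p-1)},\qquad n^{-1/(p-1)} .
\]
Where the middle term dominates, doubling the number of covariates is as useful as doubling the number of labels.

\paragraph{Scope and Limitations}
The regression upper bound holds for all smooth losses that are strongly convex on a bounded interval, and for all classes, convex or not. It is sharp for classes that linear spaces approximate efficiently. We do not characterize the rate for every class. All bounds are in expectation. At the single exponent $p=4$ a logarithmic gap remains in density estimation, and in regression with many unlabeled points.

\paragraph{Contents}
Section~\ref{sec:complexity} explains the mechanism at one scale and defines the new complexity. Section~\ref{sec:upper} bounds excess risk by it. Section~\ref{sec:lower} gives the lower bound and the resulting rates. Section~\ref{sec:log} treats density estimation and coding, and Section~\ref{sec:discussion} discusses earlier work. The longer proofs are in the appendix, which is preceded by a glossary.

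\section{The Fourth-Root Complexity}\label{sec:complexity}

\subsection{Preliminaries}

Let $(X,Y)\sim P$, let $\mu$ be the law of $X\in\X$, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2(\mu)$. We write $Pg$ for the integral of $g$, and $P_n$ for the empirical measure. A predictor $g:\X\to\reals$ has risk $R(g)=\E\ell(g(X),Y)$. The model $\F$ is a nonempty class of functions $\X\to[-1,1]$. As usual, we take all functions, suprema and minimizers to be measurable.

An estimator sees $m$ independent covariates, the first $n$ with their labels. Here $n\le m\le\infty$, and $m=\infty$ means that it is told $\mu$. It may randomize and may output any predictor. The minimax excess risk is
\[
\M_{n,m}(\F)=\inf_{\hat f}\sup_P\Bigl\{\E R(\hat f)-\inf_{f\in\F}R(f)\Bigr\},
\qquad \M_n(\F)=\M_{n,n}(\F).
\]
Our assumption on the loss is the following.
\begin{itemize}
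\item[(A1)] The function $\ell(0,\cdot)$ is bounded. For each $y$, the derivative $\ell'(\cdot,y)$ exists and is $\beta$-Lipschitz on $\reals$. On $[-2,2]$, $\ell(\cdot,y)$ is $L$-Lipschitz and $\alpha$-strongly convex, with $\alpha>0$.
\end{itemize}
It holds for the \emph{squared loss} $(y-a)^2$ with $|y|\le1$, and for the \emph{logistic loss} $\log(1+e^{-ya})$ with $y=\pm1$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $\alpha,\beta,L$. In statements about particular classes, the constants may also depend on $s$, $d$, $p$ and the constants in the hypotheses. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

\paragraph{H\"older balls}
Let $s>0$ and $r=\lceil s\rceil-1$. The ball $\cH$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$, those of order $r$ being $(s-r)$-H\"older with constant $1$. Put $p=d/s$. We use three standard facts.
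\begin{itemize}
\item[(H1)] On a grid of cubes of side $2^{-j}$, each $f\in\cH$ is uniformly within $C2^{-js}$ of a piecewise polynomial of degree $r$.
\item[(H2)] Fix a smooth $\psi$ with compact support in $(0,1)^d$, $\int\psi=0$ and $\max\psi=\|\psi\|_\infty=1$. Cut $[0,1]^d$ into $N=K^d$ equal cubes, and let $\psi_i$ be the copy of $\psi$, of height one, in the $i$th cube. There is $c_0\in(0,1/4]$ such that $\sum_ia_i\psi_i\in\cH$ whenever $\max_i|a_i|\le c_0N^{-1/p}$.
\item[(H3)] The sup-norm entropy of $\cH$ is $\lesssim\delta^{-p}$ \citep{KT59}. For $p>2$, the truncated Dudley integral therefore gives $\E\sup_{f\in\cH}\sum_i\sigma_if(x_i)\lesssim n^{1-1/p}$ for any $n$ or fewer points $x_i$; see, e.g., \citet{LB04}.
\end{itemize}

\subsection{The Complexity at a Single Scale}\label{sec:single}

Take squared loss, and suppose that $\X$ is split into $k$ cells of equal probability. Let $\F$ consist of the functions that are constant on cells and bounded by $\delta$, where $\delta^2\le k/n$. Let $\theta$ be the cellwise mean of $Y$, and put $t=\|\theta\|$. No member of $\F$ improves on the zero predictor by more than $2\delta t$.

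Now let $\hat g(x)$ be $k/n$ times the sum of the labels observed in the cell of $x$. Then $\E\hat g=\theta$ and $\E\|\hat g\|^2\le t^2+k/n$. For $\lambda\in(0,1]$, the predictor $\lambda\hat g$ therefore improves on zero by at least $\lambda t^2-\lambda^2k/n$ in expectation. Its excess risk is at most
\begin{equation}\label{eq:single}
2\delta t-\lambda t^2+\lambda^2\frac kn\;\le\;\frac{\delta^2}{\lambda}+\lambda^2\frac kn .
\end{equation}
The choice $\lambda=(\delta^2n/k)^{1/3}$ gives $2\bigl(\delta(k/n)^{1/4}\bigr)^{4/3}$. The Rademacher bound is $\delta(k/n)^{1/2}$, which is larger by a factor of order $\lambda^{-1/2}$. The model profits linearly from a signal, while the estimator profits quadratically. Thus any signal strong enough to help the model much will help the estimator more.

\paragraph{Codelength Interpretation}
The bound of \citet{GM19} is the sum of a complexity and an empirical excess loss. For empirical risk minimization (ERM) the second term is nonpositive, and it is dropped. But the two terms can cancel to first order. For example, code $k$ observations of unit variance by a Gaussian location model with independent $N(0,\lambda)$ priors on the means. The individual-sequence regret relative to the penalized fit is $\frac k2\log(1+\lambda)$, of order $k\lambda$. On standard Gaussian noise the penalized fit gains $\frac k2\lambda/(1+\lambda)$ on average. This leaves a net cost of at most $k\lambda^2/4$, which corresponds to the last term of \eqref{eq:single}.

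\subsection{The Complexity in General}

For $\delta\in(0,1]$, let $\lin(\delta)$ be the least $k\ge1$ for which some $k$-dimensional space of bounded functions approximates every $f\in\F$ to within $\delta$ in sup-norm. Define the \emph{cost of $k$ dimensions} as
\[
\nu(k)=\frac kn\max\Bigl\{1,\frac km\Bigr\}.
\]
The second factor is the price of not knowing the marginal.

\begin{definition}[Fourth-root complexity]
\[
\rootc_{n,m}(\F)=\inf_{0<\varepsilon\le\gamma\le1}\left\{\frac{\lin(\gamma)}n+\gamma^2+\varepsilon
+\Bigl(\int_\varepsilon^\gamma\nu\bigl(\lin(\delta)\bigr)^{1/4}\,d\delta\Bigr)^{4/3}\right\}.
\]
\end{definition}

When $\lin(\delta)\asymp\delta^{-p}$ and $m=\infty$, the integral converges at zero exactly for $p<4$. Dudley's integral does so exactly for $p<2$.

\section{First Main Result: An Excess Risk Bound in Terms of the Fourth-Root Complexity}\label{sec:upper}

\begin{theorem}\label{thm:upper}
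Under {\rm(A1)}, for every class $\F$ and all $1\le n\le m\le\infty$,
\[
\M_{n,m}(\F)\lesssim\rootc_{n,m}(\F).
\]
\end{theorem}

The proof has three steps. The two lemmas are proved in Appendix~\ref{app:upper}.

\paragraph{First step: A pilot estimator for the coarse scales.}
Here a standard bound for ERM suffices.

\begin{lemma}\label{lem:pilot}
Let $V$ be a $k$-dimensional space of bounded functions, and let $\F_0=\{v\in V:\|v\|_\infty\le2\}$. Under {\rm(A1)}, ERM $\tilde f$ over $\F_0$ on $n$ observations satisfies
$\E R(\tilde f)-\min_{\F_0}R\le 8L^2k/(\alpha n)$.
\end{lemma}

\paragraph{Second step: A weak predictor for each fine scale.}
We need a version of $\hat g$ from Section~\ref{sec:single} for an arbitrary linear space and an unknown marginal. The dimension may exceed the sample size. It is essential that the first and third inequalities below have no additive error.

\begin{lemma}\label{lem:weak}
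Let $U$ be a $k$-dimensional space of bounded functions. There is a rule that maps $n$ independent copies of a pair $(X,W)$ with $|W|\le1$, and $2h$ further independent copies of $X$, to a function $\hat g\in U$ with the following property. For every law of $(X,W)$, writing $w(x)=\E[W\mid X=x]$, there is a number $G\ge0$ such that
\begin{gather*}
\E\ip{w}{\hat g}\ge\frac G2,\qquad
\E\|\hat g\|^2\le4G+\frac{4\min\{k,h\}}n,\\
\ip{w}{u}^2\le G\Bigl(1+\frac kh\Bigr)\|u\|_\infty^2\quad\text{for all }u\in U .
\end{gather*}
\end{lemma}

\paragraph{Third step: One small gradient step at all scales at once.}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\varepsilon\le\gamma$ for which the expression defining $\rootc_{n,m}$ is finite. The zero predictor has excess risk at most $L$, so we may assume $n\ge6$.

\emph{Scales.} Put $\delta_j=2^{-j}\gamma$, and let $J\ge0$ be the least index with $\delta_J<4\varepsilon$. Let $V_j$ be a space attaining $\lin(\delta_j)$. For $f\in\F$ choose $f_j\in V_j$ with $\|f-f_j\|_\infty\le\delta_j$. For $1\le j\le J$, the increment $f_j-f_{j-1}$ has sup-norm at most $3\delta_j$. It lies in $U_j=V_j+V_{j-1}$, a space of dimension $k_j\le2\,\lin(\delta_j)$. All sums below run over $1\le j\le J$.

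\emph{Weights.} Let $n_1=\lfloor n/3\rfloor$ and $h=\lfloor m/6\rfloor$. Split the data into two labeled samples of size $n_1$ and $2h$ further covariates. If $m=\infty$, take $h=\max\{n,k_1,\dots,k_J\}$ and draw those covariates from $\mu$. In either case $h/n_1\ge1/3$. Define
\[
\omega_j=1+\frac{k_j}h,\quad e_j=\frac{\min\{k_j,h\}}{n_1},\quad
s_j=\delta_j\omega_j^{1/2}e_j^{1/4},\quad S=\sum_js_j,\quad \rho=\gamma^2+S^{4/3}.
\]
We have $\omega_j^2e_j\lesssim\nu(\lin(\delta_j))$. Also $\lin$ is nonincreasing, and $\delta_j/2\ge\varepsilon$ for $1\le j\le J$. Hence
$S\lesssim\int_\varepsilon^\gamma\nu(\lin(\delta))^{1/4}d\delta$. It thus suffices to bound the excess risk by a multiple of $\lin(\gamma)/n+\varepsilon+\rho$, and we may assume $\rho<1/3$. Set
\[
a_j=\tfrac12\bigl(s_j/S+2^{-j}\bigr),\qquad \lambda_j=a_j\min\bigl\{1,\sqrt{\rho/e_j}\bigr\}.
\]
Then $\sum_j\lambda_j\le1$ and $\sum_j\lambda_j\sqrt{e_j}\le\sqrt\rho$. Moreover,
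\begin{equation}\label{eq:weights}
\sum_j\frac{\delta_j^2\omega_j}{\lambda_j}\le4\gamma^2+\frac{2S^2}{\sqrt\rho}\le6\rho .
\end{equation}
Indeed, if $e_j\le\rho$ then $k_j<h$, so $\omega_j\le2$ and the $j$th term is at most $4\gamma^22^{-j}$. If $e_j>\rho$, the term equals $s_j^2/(a_j\sqrt\rho)\le2Ss_j/\sqrt\rho$.

\emph{The estimator.} Let $\tilde f$ be the pilot of Lemma~\ref{lem:pilot} for $V_0$, fitted on the first sample, and condition on that sample. Apply Lemma~\ref{lem:weak} to each $U_j$, using the remaining data and $W=-\ell'(\tilde f(X),Y)/L$. This gives functions $\hat g_j$ and numbers $G_j$. Output
\[
\hat f=\tilde f+c\sum_j\lambda_j\hat g_j,\qquad c=\frac L{16\beta}.
\]
By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E\Bigl\|\sum_j\lambda_j\hat g_j\Bigr\|^2
\le\Bigl(2\sum_j\lambda_j\sqrt{G_j}+2\sum_j\lambda_j\sqrt{e_j}\Bigr)^2\le8\sum_j\lambda_jG_j+8\rho .
\]
Smoothness gives, for every bounded $g$,
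\begin{equation}\label{eq:smooth}
R(\tilde f+g)\le R(\tilde f)-L\ip wg+\tfrac\beta2\|g\|^2 .
\end{equation}
Since $4\beta c^2=Lc/4$, we obtain, conditionally on the first sample,
\begin{equation}\label{eq:ours}
\E R(\hat f)-R(\tilde f)\le-\frac{Lc}4\sum_j\lambda_jG_j+\frac{Lc}4\rho .
\end{equation}

\emph{The comparator.} Fix $f\in\F$ and put $u=f_0-\tilde f$. Note that $f_0\in\F_0$ and $\|u\|^2\le2\|f-\tilde f\|^2+2\gamma^2$. By strong convexity and the last part of Lemma~\ref{lem:weak},
\begin{align}
R(\tilde f)-R(f)&\le L\ip w{f-\tilde f}-\tfrac\alpha2\|f-\tilde f\|^2\nonumber\\
&\le\Bigl[L\ip wu-\tfrac\alpha4\|u\|^2\Bigr]+\tfrac\alpha2\gamma^2
+3L\sum_j\delta_j\sqrt{\omega_jG_j}+4L\varepsilon.\label{eq:theirs}
\end{align}
With $\tau=\alpha/(2\beta)\le1/2$, the function $\tilde f+\tau u$ lies in $\F_0$. So \eqref{eq:smooth} shows that the bracket is at most $(R(\tilde f)-\min_{\F_0}R)/\tau$. By Lemma~\ref{lem:pilot}, its expectation is $\lesssim\lin(\gamma)/n$.

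Finally, add \eqref{eq:ours} and \eqref{eq:theirs}. The unknown $G_j$ disappear, because
\[
3L\delta_j\sqrt{\omega_jG_j}-\frac{Lc}4\lambda_jG_j\le\frac{9L}c\,\frac{\delta_j^2\omega_j}{\lambda_j}.
\]
Apply \eqref{eq:weights} and take the expectation over the first sample.
\end{proof}

\section{Second Main Result: A General Lower Bound and the Minimax Rates It Implies}\label{sec:lower}

In this section the loss is squared or logistic, and $\F$ contains the zero function.

\subsection{A Lower Bound in Terms of Offset Rademacher Complexity}

Following \citet{LRS15}, define the worst-case offset Rademacher complexity
\[
\off_N(t)=\sup_{x_1,\dots,x_N}\E\sup_{f\in\F}\frac1N\sum_{i=1}^N\bigl(t\sigma_if(x_i)-8f(x_i)^2\bigr).
\]
For comparison, their results bound the expected excess risk of ERM by a multiple of $\off_n(1)$ when the loss is squared and $\F$ is convex and symmetric.

\begin{theorem}\label{thm:lower}
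There is a universal constant $C$ such that, for all $1\le n\le m\le\infty$, $N\ge1$ and $t\in(0,1]$,
\[
\M_{n,m}(\F)\ge\frac{\off_N(t)}{16}-\frac{Ct^4}{\nu(N)} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It spreads a signal of size $t$, with random signs, over $N$ points. An estimator can gain about $t^4n/N$ from the points it has seen. When $N\gg m$, we turn about $m$ of the points into heavy decoys whose labels are pure noise. Nearly every point that appears in the sample and again at test time is then a decoy. The estimator cannot reliably tell which points these are, and its gain drops by a further factor $m/N$.

\begin{corollary}\label{cor:converse}
There is a universal $c>0$ with the following property. If $\off_N(1)\ge\epsilon>0$, then $\M_n(\F)\ge\epsilon/32$ for all $n\le c\sqrt\epsilon\,N$, and $\M_{n,\infty}(\F)\ge\epsilon/32$ for all $n\le c\,\epsilon N$.
\end{corollary}
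\begin{proof}
Take $t=1$. We have $\nu(N)\ge(N/n)^2$ if $m=n$, and $\nu(N)=N/n$ if $m=\infty$.
\end{proof}

Let $\cube(\delta)$ be the supremum of the $N$ for which the restrictions of $\F$ to some $N$ points include all of $[-\delta,\delta]^N$. Put
\[
\Psi(\delta,\nu)=\min\bigl\{\delta,\ \delta^{4/3}\nu^{1/3},\ \nu\bigr\}.
\]

\begin{lemma}\label{lem:tune}
For $A,B>0$ there is $c_{A,B}>0$ such that, for all $\delta\in(0,1]$ and $\nu>0$,
\[
\sup_{0<a\le\delta,\ 0<t\le1}\bigl\{at-Aa^2-Bt^4/\nu\bigr\}\ge c_{A,B}\Psi(\delta,\nu).
\]
\end{lemma}
\begin{proof}
Take $t=c\min\{1,(\delta\nu)^{1/3},\nu^{1/2}\}$ and $a=\min\{\delta,t/(2A)\}$. For small $c$ we have $Bt^3/\nu\le B\min\{c^3\delta,c^2t\}\le a/4$. The objective is then at least $at/4$, which is at least a constant times $\min\{\delta t,t^2\}$. It remains to note that $\delta\nu^{1/2}$ and $(\delta\nu)^{2/3}$ are weighted geometric means of $\delta^{4/3}\nu^{1/3}$ and $\nu$.
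\end{proof}

If $N\le\cube(\delta)$, then $\off_N(t)\ge at-8a^2$ for all $0<a\le\delta$. So Theorem~\ref{thm:lower} and Lemma~\ref{lem:tune} give
\begin{equation}\label{eq:cube}
\M_{n,m}(\F)\gtrsim\Psi\bigl(\delta,\nu(N)\bigr)\qquad\text{whenever }1\le N\le\cube(\delta).
\end{equation}

\subsection{Minimax Rates for Large Classes}

Define
\[
r_{n,m}=\begin{cases}
n^{-2/(2+p)},&0<p\le2,\\
\max\bigl\{n^{-2/(2+p)},\ (nm)^{-1/(2p-1)},\ n^{-1/(p-1)}\bigr\},&p>2.
\end{cases}
\]

\begin{theorem}\label{thm:rates}
Suppose that $\lin(\delta)\lesssim\delta^{-p}\lesssim\cube(\delta)$ for $\delta\in(0,1]$, as is the case for $\F=\cH$. If $p\ne4$, then for all $1\le n\le m\le\infty$,
\[
\M_{n,m}(\F)\asymp r_{n,m}.
\]
If $p=4$, then $r_{n,m}\lesssim\M_{n,m}(\F)\lesssim r_{n,m}+n^{-1/3}\log^{4/3}(en)$. In particular, for every $p>0$,
\begin{equation}\label{eq:main}
\M_n(\F)\asymp\begin{cases}n^{-2/(2+p)},&p\le3,\\ n^{-2/(2p-1)},&p\ge3.\end{cases}
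\end{equation}
\end{theorem}
\begin{proof}
The hypothesis holds for $\cH$ by (H1) and (H2), and because $\cH$ contains the constants in $[-1,1]$.

For the lower bound use \eqref{eq:cube} with $N\asymp\delta^{-p}$. If $\delta=n^{-1/(2+p)}$, then $\nu(N)\gtrsim\delta^2$ and $\Psi\gtrsim\delta^2$. Now let $p>2$, and take $\delta=n^{-1/(p-1)}$ or, when $m<\infty$, $\delta=(nm)^{-1/(2p-1)}$. In either case $\nu(N)\gtrsim1/\delta$, and so $\Psi\gtrsim\delta$.

For the upper bound use Theorem~\ref{thm:upper} with $\gamma=n^{-1/(2+p)}$ and $\varepsilon=r_{n,m}\in[\gamma^2,\gamma]$. The terms outside the integral are $\lesssim\varepsilon$. The integral is $\lesssim I_1+I_2$, where
\[
I_1=n^{-1/4}\int_\varepsilon^\gamma\delta^{-p/4}d\delta,\qquad
I_2=(nm)^{-1/4}\int_\varepsilon^\gamma\delta^{-p/2}d\delta .
\]
For $p<4$ we have $I_1\lesssim\gamma^{3/2}\le\varepsilon^{3/4}$. For $p>4$ we have $I_1\lesssim\varepsilon^{3/4}(\varepsilon^{1-p}/n)^{1/4}\le\varepsilon^{3/4}$. For $p=4$ we have $I_1\lesssim n^{-1/4}\log(en)$.

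Similarly, for $p>2$ we have $I_2\lesssim\varepsilon^{3/4}(\varepsilon^{1-2p}/(nm))^{1/4}\le\varepsilon^{3/4}$. For $p\le2$ we have $I_2\lesssim\gamma^2\log(en)\lesssim\gamma^{3/2}$. This proves the upper bounds.

To get \eqref{eq:main}, set $m=n$ and compare exponents. At $p=4$ the logarithmic term is $\lesssim n^{-2/7}=r_{n,n}$.
\end{proof}

Polynomial growth is not needed for the two main results to nearly meet.

\begin{corollary}
Let $\F$ be the class of $1$-Lipschitz functions from a totally bounded metric space to $[-1,1]$. Let $N(\delta)$ be the covering numbers of the space, and put
$\Psi^*=\sup_{0<\delta\le1}\Psi(\delta,\nu(N(\delta)))$. With constants that do not depend on the space,
\[
\Psi^*\lesssim\M_{n,m}(\F)\lesssim\Psi^*\log^{4/3}(en).
\]
\end{corollary}
\begin{proof}
Piecewise constant approximation gives $\lin(\delta)\le N(\delta)$. Lipschitz extension from a maximal $\delta$-separated set gives $\cube(\delta/2)\ge N(\delta)$. So \eqref{eq:cube} yields the lower bound.

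For the upper bound, note that $\Psi^*\ge1/n$. We may assume $\Psi^*\le1/4$. Take $\varepsilon=2\Psi^*$ and $\gamma=2\sqrt{\Psi^*}$. For $\delta\in[\varepsilon,\gamma]$, the definition of $\Psi^*$ forces
\[
\nu(N(\delta))\le\max\{(\Psi^*)^3\delta^{-4},\Psi^*\}\le16(\Psi^*)^3\delta^{-4}.
\]
Substitute this in Theorem~\ref{thm:upper}.
\end{proof}

The next result, proved in Appendix~\ref{app:comparison}, shows that the improvement requires leaving the model. It covers ERM and randomized estimators on $\cH$, and so every luckiness function in the bound of \citet{GM19} for that model.

\begin{proposition}\label{prop:proper}
Let $p>2$. Every estimator with values in $\cH$, randomized or not, has worst-case expected excess risk $\gtrsim n^{-1/p}$ relative to $\cH$, even if $m=\infty$.
\end{proposition}

\section{Application to Log-Loss: Three Different Regrets}\label{sec:log}

For a bounded function $f$ on $[0,1]^d$, let $Q_f$ be the distribution with Lebesgue density $q_f=e^f/\int e^f$. Write $q_f(z^n)=\prod_iq_f(z_i)$. The minimax excess risk of density estimation is
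\[
\M_n^{\log}=\inf_{\hat q}\sup_P\sup_{f\in\cH}\E P\log\frac{q_f}{\hat q}.
\]
Here $\hat q$ is a density computed from $Z^n\sim P^n$, and $P$ ranges over all distributions on the cube, including singular ones. With $\bar q$ ranging over densities for $n$ outcomes, define
\begin{align*}
\red_n&=\inf_{\bar q}\sup_{f\in\cH}\E_{Z^n\sim Q_f^n}\log\frac{q_f(Z^n)}{\bar q(Z^n)},\\
\iid_n&=\inf_{\bar q}\sup_P\sup_{f\in\cH}\E_{Z^n\sim P^n}\log\frac{q_f(Z^n)}{\bar q(Z^n)},\\
\nml_n&=\inf_{\bar q}\sup_{z^n}\sup_{f\in\cH}\log\frac{q_f(z^n)}{\bar q(z^n)}
=\log\int\sup_{f\in\cH}q_f(z^n)\,dz^n .
\end{align*}
The last identity is due to \citet{Sht87}. Clearly $\red_n\le\iid_n\le\nml_n$.

\subsection{The Rate for Arbitrary I.I.D.\ Sources}

\begin{theorem}\label{thm:density}
Let $r_n=n^{-2/(2+p)}$ for $p\le4$ and $r_n=n^{-1/(p-1)}$ for $p>4$. If $p\ne4$, then
\[
\M_n^{\log}\asymp\frac{\iid_n}n\asymp r_n .
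\]
If $p=4$, both quantities are $\gtrsim r_n$ and $\lesssim r_n\log^2(en)$.
\end{theorem}

The proof, in Appendix~\ref{app:density}, follows the plan of Section~\ref{sec:upper}. A gradient step is no longer safe, because $P$ may be highly concentrated and the output must be a density. We instead mix the pilot with a small multiple of a smoothed histogram.

\begin{lemma}\label{lem:hist}
Let $\phi_1,\dots,\phi_k\ge0$ sum to one pointwise. Let $Q$ have a positive density $\tilde q$ and satisfy $Q\phi_i\ge1/(Ak)$ for all $i$. For $0<\lambda\le\min\{1/2,\,n/(32Ak)\}$, define the density
\[
\hat q=\tilde q\sum_i\phi_i\Bigl(1-\lambda+\lambda\frac{P_n\phi_i}{Q\phi_i}\Bigr).
\]
Then for every $P$,
\[
\E P\log\frac{\hat q}{\tilde q}\ge\frac\lambda4\Bigl(\sum_i|P\phi_i-Q\phi_i|\Bigr)^2-\frac{16A\lambda^2k}n .
\]
\end{lemma}

\subsection{Comparison with Redundancy and NML Regret}

It is classical that $\red_n\asymp n^{p/(2+p)}$ for all $p$ \citep{YB99}. The order of the NML regret follows from known methods, as we check in Appendix~\ref{app:comparison}.

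\begin{proposition}\label{prop:nml}
For $p>2$ and all large $n$, $\nml_n\asymp n^{(p-1)/p}$.
\end{proposition}

For $2<p<4$, misspecification thus costs only a constant factor, although individual sequences cost a power of $n$. For $p>4$,
\[
\red_n\asymp n^{p/(p+2)},\qquad\iid_n\asymp n^{(p-2)/(p-1)},\qquad\nml_n\asymp n^{(p-1)/p},
\]
and the three exponents are distinct.

\section{Discussion and Future Work}\label{sec:discussion}

The closest earlier work on regression is that of \citet{RST17}. Their lower bound $n^{-1/(p-1)}$ uses random labels on a finite set, as Theorem~\ref{thm:lower} does when there are no decoys. Theorem~\ref{thm:rates} shows that their exponent is the exact one for H\"older balls with $p>4$ and a known marginal. To our knowledge, the upper bounds for $p>2$, the decoy construction, the exponent $2/(2p-1)$ and the dependence on $m$ are new.

\citet{RS14} obtained the online rate $n^{-1/p}$ for $p>2$. They suggested that online and statistical rates agree when the relevant entropies do. For H\"older balls the rates differ for every $p>2$. Our separation should also be distinguished from the suboptimality of ERM found by \citet{BM93}. That concerns well-specified models, where a better in-model estimator removes the problem. Proposition~\ref{prop:proper} excludes such a remedy here.

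The study of NML regret through empirical processes goes back to \citet{OH99} and \citet{CL01}. After the work of \citet{GM19}, \citet{Mou23} characterized the regret for Gaussian location models, and \citet{JPR25} bounded it by square-root entropy. Those results sharpen the second link of the chain. Ours show that the first link can lose a power of $n$ relative to the best estimator, however precisely the Shtarkov integral is evaluated.

Predicting outside the model is known to help for nonconvex classes \citep{Aud08}. In parametric problems it can also improve the dependence on norm or dimension \citep{FKLMS18,VZ23}. The effect used here is that of shrinkage estimation \citep{JS61}. The quantity $t^4n/N$ and the threshold $s=d/4$ are familiar from nonparametric testing \citep{IS03} and from the estimation of quadratic functionals \citep{BR88}. That memorizing a small sample gives a small advantage was observed by \citet{GKS95}. Our update is a single step of gradient boosting \citep{Fri01}. The rank-one updates behind Lemma~\ref{lem:weak} are in the spirit of \citet{FW02} and \citet{MR22}.

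Some smoothness of the loss is necessary. For absolute loss, use (H2) to place labels $\pm c_0N^{-1/p}$ at random on $N\ge2n$ equally likely points. A member of $\cH$ fits them exactly, while any estimator has expected risk at least $c_0N^{-1/p}/2$.

The main remaining problem is to treat classes for which $\lin$ is much larger than $\cube$. Theorem~\ref{thm:lower} still applies to them, but a matching estimator would have to use nonlinear approximation. We also leave open the logarithmic factors at $p=4$, and versions of the upper bounds that hold with high probability.

\section*{Glossary}
\begin{center}
\begin{tabular}{ll}
\toprule
$\M_{n,m}$, $\M_n$ & Minimax excess risk with $n$ labels and $m$ covariates; the case $m=n$\\
$\M_n^{\log}$ & Minimax excess risk of density estimation\\
$\cH$, $p$ & H\"older ball; its exponent $d/s$\\
$\lin(\delta)$ & Least dimension of a linear space approximating $\F$ to within $\delta$\\
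$\cube(\delta)$ & Largest dimension of a cube $[-\delta,\delta]^N$ interpolated by $\F$\\
$\nu(k)$ & $(k/n)\max\{1,k/m\}$\\
$\rootc_{n,m}$ & Fourth-root complexity\\
$\off_N(t)$ & Worst-case offset Rademacher complexity\\
$\Psi(\delta,\nu)$ & $\min\{\delta,\delta^{4/3}\nu^{1/3},\nu\}$\\
$\red_n$, $\iid_n$, $\nml_n$ & Regret for well-specified, i.i.d., and individual sequences\\
\bottomrule
\end{tabular}
\end{center}

\begin{thebibliography}{99}\small
\bibitem[Audibert(2008)]{Aud08} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{Advances in Neural Information Processing Systems 20}, 2008.
\bibitem[Bickel and Ritov(1988)]{BR88} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 1988.
\bibitem[Birg\'e and Massart(1993)]{BM93} L. Birg\'e and P. Massart. Rates of convergence for minimum contrast estimators. \emph{Probability Theory and Related Fields}, 97, 1993.
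\bibitem[Cesa-Bianchi and Lugosi(2001)]{CL01} N. Cesa-Bianchi and G. Lugosi. Worst-case bounds for the logarithmic loss of predictors. \emph{Machine Learning}, 43, 2001.
\bibitem[Feder and Polyanskiy(2021)]{FP21} M. Feder and Y. Polyanskiy. Sequential prediction under log-loss and misspecification. In \emph{COLT}, 2021. arXiv:2102.00050.
\bibitem[Forster and Warmuth(2002)]{FW02} J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. \emph{Journal of Computer and System Sciences}, 64, 2002.
\bibitem[Foster et~al.(2018)]{FKLMS18} D. J. Foster, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Logistic regression: the importance of being improper. In \emph{COLT}, 2018.
\bibitem[Friedman(2001)]{Fri01} J. H. Friedman. Greedy function approximation: a gradient boosting machine. \emph{Annals of Statistics}, 29, 2001.
\bibitem[Goldman et~al.(1995)]{GKS95} S. A. Goldman, M. J. Kearns, and R. E. Schapire. On the sample complexity of weakly learning. \emph{Information and Computation}, 117, 1995.
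\bibitem[Gr\"unwald and Mehta(2019)]{GM19} P. D. Gr\"unwald and N. A. Mehta. A tight excess risk bound via a unified PAC-Bayesian--Rademacher--Shtarkov--MDL complexity. In \emph{ALT}, 2019. arXiv:1710.07732.
\bibitem[Ingster and Suslina(2003)]{IS03} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem[James and Stein(1961)]{JS61} W. James and C. Stein. Estimation with quadratic loss. In \emph{Fourth Berkeley Symposium on Mathematical Statistics and Probability}, 1961.
\bibitem[Jia et~al.(2025)]{JPR25} Z. Jia, Y. Polyanskiy, and A. Rakhlin. On the minimax regret of sequential probability assignment via square-root entropy. arXiv:2503.17823, 2025.
\bibitem[John(1948)]{Joh48} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}. Interscience, 1948.
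\bibitem[Kolmogorov and Tikhomirov(1959)]{KT59} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14, 1959.
\bibitem[Liang et~al.(2015)]{LRS15} T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In \emph{COLT}, 2015.
\bibitem[Meir and Zhang(2003)]{MZ03} R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research}, 4, 2003.
\bibitem[Mourtada(2023)]{Mou23} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
\bibitem[Mourtada and Rosasco(2022)]{MR22} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{Comptes Rendus Math\'ematique}, 360, 2022.
\bibitem[Opper and Haussler(1999)]{OH99} M. Opper and D. Haussler. Worst case prediction over sequences under log loss. In \emph{The Mathematics of Information Coding, Extraction and Distribution}. Springer, 1999.
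\bibitem[Rakhlin and Sridharan(2014)]{RS14} A. Rakhlin and K. Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.
\bibitem[Rakhlin et~al.(2017)]{RST17} A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli}, 23, 2017.
\bibitem[Shtarkov(1987)]{Sht87} Yu. M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23, 1987.
\bibitem[Va\v{s}kevi\v{c}ius and Zhivotovskiy(2023)]{VZ23} T. Va\v{s}kevi\v{c}ius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli}, 29, 2023.
\bibitem[von Luxburg and Bousquet(2004)]{LB04} U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. \emph{Journal of Machine Learning Research}, 5, 2004.
\bibitem[Yang and Barron(1999)]{YB99} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
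\end{thebibliography}

\appendix
\section{Remaining Proofs}

\subsection{Lemmas for the First Main Result}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
We use the contraction inequality in the following form \citep{MZ03}. For $L$-Lipschitz functions $\varphi_i$, a set $T\subseteq\reals^n$ and any $b:T\to\reals$,
\[
\E\sup_{z\in T}\Bigl\{\sum_i\sigma_i\varphi_i(z_i)-b(z)\Bigr\}\le\E\sup_{z\in T}\Bigl\{L\sum_i\sigma_iz_i-b(z)\Bigr\}.
\]
Let $v^*$ minimize $R$ on the compact convex set $\F_0$, and put $g_v(x,y)=\ell(v(x),y)-\ell(v^*(x),y)$. Strong convexity gives $Pg_v\ge\frac\alpha2\|v-v^*\|^2$. Since $P_ng_{\tilde f}\le0$,
\[
Pg_{\tilde f}\le2(P-P_n)g_{\tilde f}-Pg_{\tilde f}
\le\sup_{v\in\F_0}\Bigl\{2(P-P_n)g_v-\frac\alpha2\|v-v^*\|^2\Bigr\}.
\]
By symmetrization and contraction, the expectation of the right side is at most
\[
\E\sup_{u\in V}\Bigl\{\frac{4L}n\sum_i\sigma_iu(X_i)-\frac\alpha2\|u\|^2\Bigr\}
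=\frac{8L^2}\alpha\sum_l\E\Bigl(\frac1n\sum_i\sigma_iu_l(X_i)\Bigr)^2\le\frac{8L^2k}{\alpha n}.
\]
Here $(u_l)$ is an orthonormal basis of the image of $V$ in $L_2(\mu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
\emph{Features.} By the theorem of \citet{Joh48}, $U$ carries a Euclidean norm $|\cdot|$ with $\|u\|_\infty\le|u|\le\sqrt k\|u\|_\infty$. Let $\phi:\X\to\reals^k$ list an orthonormal basis for that norm. Then $|\phi(x)|\le1$ for all $x$, and each $u\in U$ equals $b^\top\phi$ for some $b$ with $|b|^2\le k\|u\|_\infty^2$.

\emph{The rule.} Let $X_1',X_2',\dots$ be the unlabeled points. Put
\[
M_t=\Bigl(I+\sum_{i\le t}\phi(X_i')\phi(X_i')^\top\Bigr)^{-1},\qquad
K=\sum_{t=h}^{2h-1}M_t,\qquad
\hat v=\frac1n\sum_{i=1}^nW_i\phi(X_i),
\]
and let $\hat g(x)=\phi(x)^\top K\hat v$. For the analysis, define
\[
\Sigma=\E\phi(X)\phi(X)^\top,\quad v=\E\hat v,\quad A_t=\E M_t,\quad B=(I+h\Sigma)^{-1},\quad G=h\,v^\top Bv .
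\]

\emph{Moments of $K$.} By operator convexity of the inverse, $A_t\succeq(I+t\Sigma)^{-1}\succeq B/2$ for $t\le2h$. Hence
\begin{equation}\label{eq:K1}
\E K\succeq hB/2 .
\end{equation}
Write $\phi'=\phi(X_{t+1}')$. The Sherman--Morrison formula gives
\[
M_t-M_{t+1}=\frac{M_t\phi'\phi'^\top M_t}{1+\phi'^\top M_t\phi'}\succeq\tfrac12M_t\phi'\phi'^\top M_t .
\]
For each vector $z$, the map $M\mapsto|\Sigma^{1/2}Mz|^2$ is convex. Taking expectations and using Jensen's inequality, we get
\begin{equation}\label{eq:decrement}
A_t-A_{t+1}\succeq\tfrac12\E[M_t\Sigma M_t]\succeq\tfrac12A_t\Sigma A_t .
\end{equation}
Apply $I-D\preceq(I+D)^{-1}$ with $D=\frac12A_t^{1/2}\Sigma A_t^{1/2}\succeq0$. This turns \eqref{eq:decrement} into $A_{t+1}\preceq(A_t^{-1}+\Sigma/2)^{-1}$. Since $A_0=I$, induction gives $A_h\preceq(I+h\Sigma/2)^{-1}\preceq2B$. Now use the same convexity again, and telescope the first inequality in \eqref{eq:decrement}:
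\begin{equation}\label{eq:K2}
\E[K\Sigma K]\preceq h\sum_{t=h}^{2h-1}\E[M_t\Sigma M_t]\preceq2hA_h\preceq4hB .
\end{equation}

\emph{The three inequalities.} The matrix $K$ is independent of $\hat v$. So \eqref{eq:K1} gives $\E\ip w{\hat g}=v^\top(\E K)v\ge G/2$. Since $|W|\le1$, the covariance of $\hat v$ is at most $\Sigma/n$. So \eqref{eq:K2} gives
\[
\E\|\hat g\|^2=\E\hat v^\top K\Sigma K\hat v\le4h\E\hat v^\top B\hat v\le4G+\frac4n\tr(h\Sigma B).
\]
The trace is at most $k$, and also at most $h\tr\Sigma\le h$. Finally, for $u=b^\top\phi$, Cauchy--Schwarz gives
\[
\ip wu^2=(v^\top b)^2\le(v^\top Bv)(b^\top B^{-1}b)=\frac Gh\bigl(|b|^2+h\|u\|^2\bigr)\le G\Bigl(\frac kh+1\Bigr)\|u\|_\infty^2 .\qedhere
\]
\end{proof}

\subsection{Proof of the Second Main Result, Theorem~\ref{thm:lower}}\label{app:lower}

Suppose that $Y=\pm1$ has mean $\theta$. The expected gain from predicting $a$ rather than $0$ is
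\begin{equation}\label{eq:gain}
\gain(a,\theta)=\kappa\theta a-\chi(a),\qquad \tfrac12\le\kappa\le2,\quad0\le\chi(a)\le a^2 .
\end{equation}
For squared loss, $\kappa=2$ and $\chi(a)=a^2$. For logistic loss, $\kappa=1/2$ and $\chi(a)=\log\cosh(a/2)$. In both cases $\gain(a,\theta)\le\theta^2$ for all $a$. For logistic loss this holds because the supremum over $a$ is the KL divergence of the law of $Y$ from the uniform law, which is at most their $\chi^2$-divergence $\theta^2$.

\emph{A random distribution.} Fix $x_1,\dots,x_N$. We give each index $i$ a weight $b_i$ and a mean $\theta_i$, independently over $i$.
\begin{itemize}
\item If $N\le2m$, every index is \emph{light}.
\item If $N>2m$, put $H=N/m>2$. An index is \emph{heavy} with probability $1/H$, and light otherwise.
\end{itemize}
A light index has $b_i=1$ and $\theta_i=t\sigma_i$. A heavy index has $b_i=H$ and $\theta_i=0$. The signs are independent of the types. Let $\bar b=N^{-1}\sum_ib_i$, so that $\bar b\ge1$ and $\E\bar b\le2$.

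Under $P$, an index $i$ is drawn with probability $b_i/(N\bar b)$, the covariate is $x_i$, and $Y=\pm1$ has mean $\theta_i$. The points $x_i$ may repeat. We regard the index as observed, which can only help the estimator. For any predictor $g$,
\[
\Delta(g):=\bar b\,\bigl(R(0)-R(g)\bigr)=\frac1N\sum_ib_i\,\gain(g(x_i),\theta_i).
\]

\emph{The gain of the model.} Let $O$ be the expectation in the definition of $\off_N(t)$ at the chosen points. Given the signs, take any $f\in\F$ whose objective in that definition is nonnegative. The zero function is one such $f$, and every such $f$ has $\sum_i\sigma_if(x_i)\ge0$. An index is light with probability at least $1/2$, and $\E b_i\le2$. Averaging over the types and using \eqref{eq:gain},
\[
\E[\Delta(f)\mid\sigma]\ge\frac1N\sum_i\Bigl(\frac t4\sigma_if(x_i)-2f(x_i)^2\Bigr).
\]
Taking the supremum over these $f$ and averaging over the signs gives
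\begin{equation}\label{eq:modelgain}
\E\sup_{f\in\F}\Delta(f)\ge O/4 .
\end{equation}

\emph{Poisson samples.} Let $\hat f$ be an estimator with finite worst-case expected excess risk $M$. Pure noise labels show that $M\ge0$. Given $P$, generate independently at each index a $\mathrm{Poisson}(6nb_i/N)$ number of labeled observations. If $m<\infty$, also generate a $\mathrm{Poisson}(6mb_i/N)$ number of unlabeled ones. If $m=\infty$, the marginal is fixed and may be given to the estimator. Put each sample in random order.

By Chebyshev's inequality, with probability at least $1/2$ given $P$, there are enough observations of both kinds to run $\hat f$. On that event let $\hat g$ be the output of $\hat f$ on initial segments of the required lengths. Otherwise let $\hat g=0$. Given $P$ and the total counts, the observations are i.i.d. Since $\sup_f\Delta(f)\ge0$ and $M\ge0$,
\[
\E[\Delta(\hat g)\mid P]\ge\tfrac12\sup_{f\in\F}\Delta(f)-\bar bM .
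\]
With \eqref{eq:modelgain}, this yields
\begin{equation}\label{eq:need}
\E\Delta(\hat g)\ge O/8-2M .
\end{equation}

\emph{The gain of any estimator.} In the Poisson experiment, the parameters and data at different indices are independent. Consider one index, with parameters $(b,\theta,\sigma)$. Its data $\mathcal D$ consist of $k$ labels and an unlabeled count $k'$. The function $\gain$ is affine in its second argument and bounded by the square of that argument. Therefore
\begin{equation}\label{eq:bayes}
\E\Delta(\hat g)\le\E\frac{\E[b\theta\mid\mathcal D]^2}{\E[b\mid\mathcal D]}
\le t^2\,\E\bigl[\Lambda\,\bar\sigma^2\bigm|\text{light}\bigr],
\end{equation}
where
\[
\bar\sigma=\E[\sigma\mid\mathcal D,\text{light}],\qquad
\Lambda=\frac{\Pr(\text{light}\mid\mathcal D)}{\E[b\mid\mathcal D]}\le1 .
\]
The second step of \eqref{eq:bayes} uses $\E[b\theta\mid\mathcal D]=t\bar\sigma\Pr(\text{light}\mid\mathcal D)$.

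At a light index, the counts are independent of $\sigma$, and the law of each label has KL divergence at most $t^2$ from the uniform law. Writing $I$ for mutual information, Pinsker's inequality gives
\[
\E[\bar\sigma^2\mid\text{light}]\le2I(\sigma;\mathcal D\mid\text{light})\le2t^2\E[k\mid\text{light}]=12t^2n/N .
\]

It remains to bound $\Lambda$ when $N>2m$. Since $\bar\sigma=0$ if $k=0$, we may assume $k\ge1$. The likelihood ratio of light to heavy is at most
\[
e^{6(n+m)(H-1)/N}\,H^{-k-k'}\,2^k\le e^{12}(2/H)^k\le2e^{12}/H .
\]
The prior odds of light to heavy are at most $H$, and $\E[b\mid\mathcal D]\ge H\Pr(\text{heavy}\mid\mathcal D)$. Hence $\Lambda\le2e^{12}m/N$.

In both cases, then, $\Lambda\le2e^{12}\min\{1,m/N\}$ whenever $\bar\sigma\ne0$. So \eqref{eq:bayes} gives $\E\Delta(\hat g)\le24e^{12}t^4/\nu(N)$. Combine this with \eqref{eq:need}, and take the supremum over $x_1,\dots,x_N$. \qed

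\subsection{Proofs for Density Estimation}\label{app:density}

\begin{proof}[Proof of Lemma~\ref{lem:hist}]
Write $Q_i=Q\phi_i$, $y_i=P\phi_i/Q_i$ and $\hat x_i=1-\lambda+\lambda P_n\phi_i/Q_i$. Then $\hat x_i\ge1/2$. Its mean is $x_i=1+\lambda(y_i-1)\ge1/2$, and its variance is at most $\lambda^2y_i/(nQ_i)$. Since $\sum_iQ_i\hat x_i=1$, the function $\hat q$ is a density. Concavity of the logarithm gives
\[
P\log\frac{\hat q}{\tilde q}\ge\sum_iQ_iy_i\log\hat x_i\ge\sum_iQ_iy_i\Bigl(1-\frac1{\hat x_i}\Bigr).
\]
From the identity $1/\hat x=1/x-(\hat x-x)/x^2+(\hat x-x)^2/(\hat xx^2)$ we get
\[
\E\frac1{\hat x_i}\le\frac1{x_i}+\frac{4\lambda^2y_i}{nQ_ix_i}.
\]
As $1/Q_i\le Ak$, it follows that
\[
\E P\log\frac{\hat q}{\tilde q}\ge\lambda\sum_iQ_i\frac{y_i(y_i-1)}{x_i}-\frac{4A\lambda^2k}n\sum_iQ_i\frac{y_i^2}{x_i}.
\]
Put $G=\sum_iQ_i(y_i-1)^2/x_i$. We have $\sum_iQ_i(y_i-1)=0$ and $y_i-x_i=(1-\lambda)(y_i-1)$. So the first sum equals $(1-\lambda)G\ge G/2$. The second sum is at most $2G+4$. By the restriction on $\lambda$, the right side is thus at least $\lambda G/4-16A\lambda^2k/n$. Finally, $\sum_iQ_ix_i=1$, so Cauchy--Schwarz gives $(\sum_iQ_i|y_i-1|)^2\le G$.
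\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}, upper bounds]
The uniform density has excess risk at most $2$. Up to constants, we may therefore suppose that $n$ is large and that we have two independent samples of size $n$.

\emph{Scales.} Partition the cube into dyadic cells of side $2^{-j}$. Let $V_j$ be the space of piecewise polynomials of degree at most $r$ in each coordinate. These spaces are nested. With $\delta_j=2^{-js}$, their dimensions are $k_j=(r+1)^d2^{jd}\asymp\delta_j^{-p}$.

Let $(\phi_{ji})_{i\le k_j}$ be the basis of tensor-product Bernstein polynomials on the cells. Its members are nonnegative, sum to one, and have integral $1/k_j$ each. By scaling and equivalence of norms on a single cell, the coefficients of any $v\in V_j$ are $\lesssim\|v\|_\infty$ in absolute value.

Choose $j_0<J$ with $\delta_{j_0}\asymp n^{-1/(2+p)}$ and $\delta_J\asymp r_n$. Sums over $j$ run over $j_0<j\le J$. Fix $f\in\cH$, and let $f_j$ be a best sup-norm approximation to $f$ from $V_j$. Then $\|f_j\|_\infty\le2$, and $\|f-f_j\|_\infty\lesssim\delta_j$ by (H1).

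\emph{The pilot.} Let $\tilde f$ maximize the likelihood of the first sample over $\{v\in V_{j_0}:\|v\|_\infty\le2\}$. Put $Q=Q_{\tilde f}$ and $\tilde q=q_{\tilde f}\ge e^{-4}$. In this paragraph $P_n$ refers to the first sample, and $|u|^2$ is the variance of $u$ under Lebesgue measure. Along the segment from $\tilde f$ to $f$ all densities are at least $e^{-4}$. Taylor expansion of $v\mapsto\log\int e^v$ therefore gives
\begin{equation}\label{eq:taylor}
P\log\frac{q_f}{\tilde q}\le(P-Q)(f-\tilde f)-\tfrac12e^{-4}|f-\tilde f|^2 .
\end{equation}
Let $\xi$ be the supremum of $(P-P_n)v$ over $v\in V_{j_0}$ with $\int v^2\le1$. By scaling, a Lebesgue-orthonormal basis $(u_l)$ of $V_{j_0}$ satisfies $\sum_lu_l(z)^2\lesssim k_{j_0}$ for all $z$. Hence $\E\xi^2\lesssim k_{j_0}/n$ for every $P$. Optimality of $\tilde f$ gives $(P_n-Q)(f_{j_0}-\tilde f)\le0$. As $V_{j_0}$ contains the constants,
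\[
(P-Q)(f_{j_0}-\tilde f)\le\xi\,|f_{j_0}-\tilde f|\le\xi\bigl(|f-\tilde f|+C\delta_{j_0}\bigr).
\]
Put $T_j=\sum_i|(P-Q)\phi_{ji}|$. Expanding $f_j-f_{j-1}$ in the Bernstein basis shows that $(P-Q)(f_j-f_{j-1})\lesssim\delta_jT_j$. Substituting these bounds in \eqref{eq:taylor} and maximizing over $|f-\tilde f|$, we get
\begin{equation}\label{eq:pilotdens}
P\log\frac{q_f}{\tilde q}\le C\Bigl(\xi^2+\delta_{j_0}^2+\delta_J+\sum_j\delta_jT_j\Bigr).
\end{equation}

\emph{The correction.} Define
\[
\lambda_j=c\Bigl(\frac{\delta_j^2n}{k_j}\Bigr)^{1/3},\qquad
b_j=\delta_j^{4/3}\Bigl(\frac{k_j}n\Bigr)^{1/3},\qquad
a_j=\frac{\sqrt{b_j}}{\sum_l\sqrt{b_l}} .
\]
We have $\delta_j^2n/k_j\lesssim1$ because $j>j_0$. We also have $\delta_jk_j/n\asymp\delta_j^{1-p}/n\lesssim1$. This is clear for $p\le1$, and for $p>1$ it follows from $\delta_j\gtrsim r_n\ge n^{-1/(p-1)}$. Since $\lambda_jk_j/n=c(\delta_jk_j/n)^{2/3}$, a small constant $c$ makes Lemma~\ref{lem:hist} applicable at every level, with $A=e^4$.

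Let $\hat q_j$ be the resulting densities, computed from the second sample. Output $\hat q=\sum_ja_j\hat q_j$. By concavity of the logarithm, conditionally on the first sample,
\[
\E P\log\frac{\hat q}{\tilde q}\ge\sum_ja_j\Bigl(\frac{\lambda_jT_j^2}4-\frac{16e^4\lambda_j^2k_j}n\Bigr).
\]
Subtract this from \eqref{eq:pilotdens}, maximize over each $T_j$, and take expectations. Both $\delta_j^2/\lambda_j$ and $\lambda_j^2k_j/n$ are constant multiples of $b_j$. So
\[
\E P\log\frac{q_f}{\hat q}\lesssim r_n+\sum_j\frac{b_j}{a_j}=r_n+\Bigl(\sum_j\sqrt{b_j}\Bigr)^2 .
\]
Now $b_j\asymp n^{-1/3}\delta_j^{(4-p)/3}$. If $p<4$, the sum is geometric with its first term dominant, and its square is $\lesssim\delta_{j_0}^2\asymp r_n$. If $p>4$, the last term dominates, and the square is $\lesssim\delta_J\asymp r_n$. If $p=4$, the square is $\lesssim n^{-1/3}\log^2(en)$.

This bounds $\M_n^{\log}$. Using these estimators as successive conditional densities gives a code whose expected regret is the sum of their excess risks. Since $1+\sum_{1\le i<n}r_i\lesssim nr_n$, the bounds on $\iid_n$ follow.
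\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}, lower bounds]
Use the $N$ bumps of (H2). Write $\psi_\sigma=\sum_i\sigma_i\psi_i$, $c_\psi=\int\psi^2\le1$ and $\delta=c_0N^{-1/p}$. For $t\in(0,1]$, let $P_\sigma$ have density $1+t\psi_\sigma$. For $0<a\le\delta$ we have $a\psi_\sigma\in\cH$. Using $e^x\le1+x+x^2$ on $[-1,1]$,
\[
P_\sigma\log q_{a\psi_\sigma}=atc_\psi-\log\int e^{a\psi_\sigma}\ge c_\psi(at-a^2).
\]
Let $\hat q$ be computed from a sample $\mathcal D$ of at most $n$ observations, and put $\bar\sigma=\E[\sigma\mid\mathcal D]$. The posterior mean density is $\pi=1+t\psi_{\bar\sigma}$. Therefore
\[
\E P_\sigma\log\hat q\le\E\int\pi\log\pi\le\E\int(\pi-1)^2=\frac{c_\psi t^2}N\sum_i\E\bar\sigma_i^2 .
\]
By Pinsker's inequality and independence of the signs,
\[
\sum_i\E\bar\sigma_i^2\le2\sum_iI(\sigma_i;\mathcal D)\le2I(\sigma;\mathcal D)\le2nt^2 .
\]
The last step holds because each $P_\sigma$ has KL divergence at most $t^2$ from Lebesgue measure. Thus the excess risk of $\hat q$ relative to $a\psi_\sigma$, averaged over $\sigma$, is at least
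\[
c_\psi\bigl(at-a^2-2t^4n/N\bigr).
\]
This applies to each of the $n$ conditional densities of a code, with the same comparator. By Lemma~\ref{lem:tune}, both $\M_n^{\log}$ and $\iid_n/n$ are $\gtrsim\Psi(c_0N^{-1/p},N/n)$. Take $N\asymp n^{p/(2+p)}$ if $p\le4$, and $N\asymp n^{p/(p-1)}$ if $p>4$.
\end{proof}

\subsection{In-Model Estimators and Individual Sequences}\label{app:comparison}

\begin{proof}[Proof of Proposition~\ref{prop:proper}]
In each of the $N$ cubes of (H2), choose a point $x_i$ with $\psi_i(x_i)=1$. Let $X$ be uniform on these points, and let $Y=\sigma_i$ at $x_i$. Put $\delta=c_0N^{-1/p}\le1/4$. By \eqref{eq:gain}, the function $\delta\psi_\sigma\in\cH$ improves on zero by at least $\delta/2-\delta^2\ge\delta/4$.

The unobserved signs are independent of the estimator, and at most $n$ signs are observed. By \eqref{eq:gain} and (H3), an estimator with values in $\cH$ improves on zero by at most $Cn^{1-1/p}/N$ on average. Its average excess risk is therefore at least
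\[
N^{-1/p}\bigl(c_0/4-C(n/N)^{1-1/p}\bigr).
\]
Take $N\asymp n$ with $N/n$ large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nml}]
For the lower bound, take $N\asymp n$ bumps with $N\ge2n$, and put $\delta=c_0N^{-1/p}$. Let $Z^n$ be uniform on the cube. By Jensen's inequality,
\[
\nml_n\ge\E\max_\sigma\log q_{\delta\psi_\sigma}(Z^n)\ge\delta\sum_{i=1}^N\E\Bigl|\sum_{l=1}^n\psi_i(Z_l)\Bigr|-n\delta^2 .
\]
Each cube contains exactly one observation with probability bounded away from zero. So the right side is at least $cn\delta-n\delta^2$, which is $\gtrsim n^{1-1/p}$ for large $n$.

The upper bound follows the argument of \citet{OH99}. By (H3), cover $\cH$ by $\exp(C\varepsilon^{-p})$ sup-norm balls of radius $\varepsilon$ with centers in $\cH$. The Shtarkov integral of the ball centered at $f_0$ equals $\E_{Q_{f_0}^n}e^T$, where $T$ is the supremum over that ball of $\sum_l\log(q_f/q_{f_0})(Z_l)$. Each summand has nonpositive mean and absolute value at most $2\varepsilon$. Centering, symmetrization and (H3) give $\E T\lesssim n^{1-1/p}$. The bounded differences inequality gives $\log\E e^T\le\E T+2n\varepsilon^2$. Summing over the balls,
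\[
\nml_n\lesssim\varepsilon^{-p}+n^{1-1/p}+n\varepsilon^2 .
\]
Take $\varepsilon=n^{-1/(2+p)}$, and note that $p/(2+p)<1-1/p$ for $p>2$.
\end{proof}

\end{document}
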